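# Asynchrony, rhythm and silence: the weak-noise phase diagram of a synchronization game of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical noisy leaky integrate-and-fire neurons with suprathreshold input, coupled only through their objectives. Each neuron pays for its control energy and, with weight $\beta$, for the squared distance of its voltage from the population mean. This game has a potential, whose minimizer is an exact open-loop Nash equilibrium. We find the phase diagram of this equilibrium in the limit of a large population, a long horizon and vanishing noise $\sigma$. A collective rhythm emerges continuously at $\beta\sim\lambda_c\sigma^4$. A much larger incentive slows the rhythm, and at $\log\beta\sim\kappa_c/\sigma^2$ the firing rate jumps to zero. Both constants are explicit. The second transition occurs because a synchronized spike costs each neuron $\sigma^2\log\beta$ to leading order. The same diagram holds for the lowest-cost equilibria of the mean field game.

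## 1. Introduction

How a population of noisy neurons comes to fire in rhythm is a basic question of mathematical neuroscience. It is usually studied for prescribed interactions. Mirollo and Strogatz (1990) prove synchronization of deterministic pulse-coupled oscillators. Brunel and Hakim (1999) describe oscillations of noisy inhibitory networks, and Cormier, Tanré and Veltz (2021) establish a Hopf bifurcation for a mean field model of spiking neurons. Ermentrout and Kopell (1990) show that strong coupling can stop deterministic neural oscillators.

A second line of work treats spiking as a control problem; see Feng and Tuckwell (2003), Ahmadian et al. (2011) and Iolov, Ditlevsen and Longtin (2014) for single neurons. Bo, Yang and Wang (2024) turn it into a game, in which each neuron seeks synchrony by steering its voltage towards the population mean at a quadratic cost. They study a mean field equilibrium and the associated approximate Nash equilibrium. Their spikes, however, come from independent Poisson measures of fixed intensity, so no control can move a spike time. Whether this incentive makes neurons *fire together* is therefore left open.

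Synchronization in mean field games is best understood for the Kuramoto game of Yin et al. (2012). Its phase transition is proved by Carmona, Cormier and Soner (2023), and further analyzed by Cesaroni and Cirant (2024), Höfer (2026) and Munoz (2026). That game is rotation invariant, has no spikes, and has a single transition. Time-periodic equilibria of other games are constructed by Cirant and Nurbekyan (2018) and Dai Pra, Sartori and Tolotti (2019). Masoero (2019) gives potential games whose long-run minimizers are not stationary. We know of no earlier phase diagram for a game whose players fire at a threshold and reset.

In this paper we give the alignment objective of Bo, Yang and Wang to leaky integrate-and-fire neurons with input $I>1$ and noise $\sigma$. We study the exact $n$-player Nash equilibrium that minimizes the potential of the game. Let $n\to\infty$ and $\sigma\to0$, at any relative speed, with a horizon $T\gg\sigma^{-2}+\beta^2$. Let $P=\log\frac{I}{I-1}$ be the period of a free noiseless neuron. Theorems 3.1 and 4.1 give the following limits.

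| Incentive | State of the population | Firing rate |
|---|---|---|
| $\beta/\sigma^4\to\lambda\le\lambda_c$ | asynchronous | $1/P$ |
| $\beta/\sigma^4\to\lambda\in(\lambda_c,\infty)$ | partially synchronized rhythm | $1/P$ |
| $\beta/\sigma^4\to\infty$, $\ \sigma^2\log^+\beta\to\kappa<\kappa_c$ | fully synchronized rhythm | explicit, decreasing in $\kappa$, bounded away from $0$ |
| $\sigma^2\log\beta\to\kappa>\kappa_c$ | held just below threshold | $0$ |

The critical constants are
$$
\lambda_c=\frac{\pi^2(2I-1)(P^2+4\pi^2)}{2P^3I^2(I-1)^2},\qquad
\kappa_c=2I-1-I\sqrt{2I-1}+(I-1)^2\operatorname{arcosh}\frac I{I-1}. \tag{1.1}
$$
Thus a very small incentive to align voltages does synchronize the spikes, while an excessive one abolishes them. Corollary 5.1 gives the same conclusions for the lowest-cost mean field equilibria.

The main difficulty is the second transition. There the cost is exponentially large in $\sigma^{-2}$, and the transition is decided by its term of order one. Between spikes, voltage differences relax on the time scale $\beta^{-1/2}$. The reset, however, forces the spikes of a volley to agree to within about $\beta^{-1}$. We show by matching bounds that this gain in precision costs $\sigma^2\log\beta$ per spike. Firing stops when it is cheaper to resist the input than to pay this price.

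Several tools are borrowed. The passage from potentials to equilibria goes back to Monderer and Shapley (1996); see Höfer and Soner (2024) for mean field games. We use the entropy formula of Föllmer (1985), averaging by occupation measures as in Kurtz (1992), and a classical eigenvalue bound for Hill's equation (Blumenson, 1963). Mun and Rosenzweig (2026) use a different sharp inequality, in a similar way, to locate transitions of free energies on the circle.

Our neurons have no synapses or gap junctions, so any rhythm is produced by the game alone. The thresholds are weak-noise asymptotics, and we do not classify the equilibria that fail to minimize the potential.

Section 2 sets up the game. Section 3 treats the first transition and Section 4 the second. Section 5 passes to the mean field game, and Appendix A proves three auxiliary lemmas.

## 2. The Model

Fix $I>1$, and put $b(x)=I-x$ and $b_*=I-1$. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ carry an $n$-dimensional $\mathbb F$-Brownian motion $W$. The voltage $U^i\in(-\infty,1)$ of neuron $i$ starts at $u_i\in[0,1)$ and satisfies
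$$
U^i_t=u_i+\int_0^t\big(b(U^i_s)+\theta^i_s\big)ds+\sigma W^i_t-N^i_t,\qquad N^i_t=\#\{s\le t:U^i_{s-}=1\}. \tag{2.1}
$$
So the neuron spikes when it reaches $1$, and is then reset to $0$. Admissible controls $\theta^i$ are progressively measurable and square integrable on $[0,T]\times\Omega$. The filtered space is part of the choice of a profile $\theta=(\theta^1,\dots,\theta^n)$.

Solving (2.1) from one spike to the next expresses $U^i$ as a nonanticipating function of $W^i+\sigma^{-1}\int_0^\cdot\theta^ids$. The process $X^i=U^i+N^i$ is continuous, and $N^i_t=\lfloor\max_{s\le t}X^i_s\rfloor$. Gronwall's lemma gives $\mathbb E\sup_t|U^i_t|^2<\infty$.

For $x\in\mathbb R^n$ and a process $\xi$, write
$$
\langle x\rangle=\frac1n\sum_{i}x^i,\qquad \mathsf A[\xi]=\frac1T\,\mathbb E\int_0^T\xi_t\,dt .
$$
Functions act on vectors coordinatewise. Put $\bar U=\langle U\rangle$ and
$$
S=\langle(U-\bar U)^2\rangle=\frac1{2n^2}\sum_{i,j}(U^i-U^j)^2 .
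$$
Neuron $i$ minimizes
$$
J_i(\theta)=\mathsf A\big[(\theta^i)^2+\beta(U^i-\bar U)^2\big].
$$
This is the objective of Bo, Yang and Wang (2024) without its cross and terminal terms. A profile is an *open-loop Nash equilibrium* if no neuron can lower its cost by changing its own control process. Define
$$
q^2=(1-\tfrac1n)\beta,\qquad \mathcal J(\theta)=\mathsf A\big[\langle\theta^2\rangle+q^2S\big],\qquad v=v(q)=\inf_\theta\mathcal J(\theta).
$$

Let $\mathbb W$ denote Wiener measure and $H$ relative entropy. We use the following result (Föllmer, 1985; Lehec, 2013).

**(F)** If $B=W+\int_0^\cdot g\,ds$ with $g$ progressive, then $H(\operatorname{Law}B\,|\,\mathbb W)\le\frac12\mathbb E\int|g|^2ds$. Every law of finite entropy has such a representation, on some filtered space, with equality.

In particular, a Brownian motion conditioned on an event of probability $p$ has a drift of expected energy $2\log(1/p)$.

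**Lemma 2.1.** *The infimum $v$ is attained, and all minimizers give $U$ the same law. Every minimizer is an open-loop Nash equilibrium.*

*Proof.* Let $Q$ be the law of $W+\sigma^{-1}\int_0^\cdot\theta\,ds$. By (F) and the Gibbs variational principle,
$$
nT\mathcal J\ge2\sigma^2H(Q|\mathbb W)+nq^2\,\mathbb E_Q\!\int_0^T\!S\,dt\ge-2\sigma^2\log\mathbb E_{\mathbb W}\exp\Big(-\frac{nq^2}{2\sigma^2}\int_0^T\!S\,dt\Big). \tag{2.2}
$$
The second inequality is an equality only for the Gibbs measure. By (F), that measure is realized with equality in the first.

Let $\bar U^{-i}$ be the mean of the voltages other than $U^i$. Then
$$
nS=\sum_{j\ne i}(U^j-\bar U^{-i})^2+(1-\tfrac1n)^{-1}(U^i-\bar U)^2 .
$$
Hence $J_i-n\mathcal J$ does not depend on $\theta^i$. ∎

We call a minimizer the *potential equilibrium*. We describe a profile by its firing rate and by a version of the synchrony index of Golomb and Rinzel (1993):
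$$
r=\frac{\mathbb E\langle N_T\rangle}T,\qquad
\chi=\frac{\mathsf A[(\bar U-M)^2]}{\mathsf A\langle(U-M)^2\rangle}=1-\frac{\mathsf A[S]}{\mathsf A\langle(U-M)^2\rangle},\qquad M=\frac1T\int_0^T\bar U_t\,dt .
$$
The index $\chi\in[0,1]$ compares the oscillation in time of the mean voltage with that of the individual voltages.

**Assumption 2.1.** The parameters $(n,\sigma,\beta,T)$ and the initial voltages vary along a sequence on which
$$
n\to\infty,\qquad\sigma\to0,\qquad T/(\sigma^{-2}+\beta^2)\to\infty .
$$

All limits below are taken along such a sequence, and $c,C$ are positive constants that do not vary along it. A sequence of profiles is *efficient* if $\mathcal J\le v+o(\sigma^4)$. Potential equilibria are efficient.

For $e\in[0,b_*^2]$ and $x\le1$, define
$$
b_e=\sqrt{b^2-e},\quad p_e=b_e-b,\quad \varphi_e(x)=\int_0^x\frac{dy}{b_e(y)},\quad L(e)=\varphi_e(1),\quad K(e)=-2\int_0^1p_e\,dx .
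$$
A noiseless neuron with feedback $p_e$ has phase $\varphi_e$ and period $L(e)$. The function $K'=L$ is increasing, with $L(0)=P$ and $L(b_*^2)=\operatorname{arcosh}\frac I{I-1}$. Also $K(0)=0$ and $K(b_*^2)=\kappa_c$.

**Definition 2.1 (Rotation).** Let $z^k_t=\langle\exp(2\pi\mathrm ik\varphi_e(U_t)/L(e))\rangle$. The population *rotates with period $L(e)$* if, for all $k\in\mathbb Z$ and $t>0$,
$$
\frac1T\int_0^{T-t}\mathbb E\big|z^k_{s+t}-\exp(2\pi\mathrm ikt/L(e))\,z^k_s\big|\,ds\to0 .
$$

In words, the empirical distribution of the phases moves rigidly at unit speed. The next lemma is proved in Appendix A. We write $x^-=\max(-x,0)$.

**Lemma 2.2.** *Let Assumption 2.1 hold.*

*(i) Every profile satisfies*
$$
\frac{\mathbb E\langle(U_T^-)^2\rangle}{2T}+\mathsf A\langle(U^-)^2\rangle\le-\mathsf A\langle U^-\theta\rangle+\frac{\sigma^2}2. \tag{2.3}
$$

*(ii) If the right side of (2.3) is bounded, then for every bounded Lipschitz $g$,*
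$$
\frac{\langle N_T\rangle}T\int_0^1g\,dx-\frac1T\int_0^T\langle g(U)(b(U)+\theta)\rangle\,dt\to0\quad\text{in }L^1(\mathbb P). \tag{2.4}
$$

*(iii) Suppose in addition that $e\in[0,b_*^2)$ and that $\mathsf A|\langle g(U)(\theta-p_e(U))\rangle|\to0$ for every bounded Lipschitz $g$. Then $r\to1/L(e)$, and the population rotates with period $L(e)$. Moreover, $T^{-1}\int_0^T\langle\delta_{U_t}\rangle dt$ converges weakly, in probability, to the law on $(0,1)$ with density $1/(L(e)b_e)$.*

*If $\mathsf A\langle\theta^2\rangle\to0$, then $\mathsf A\langle(U^-)^2\rangle\to0$ and (iii) applies with $e=0$.*

## 3. Onset of Synchrony

This section locates the first transition.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\beta/\sigma^4\to\lambda\in[0,\infty)$. For every efficient sequence, $r\to1/P$ and the population rotates with period $P$. Moreover:*

*(i) If $\lambda\le\lambda_c$, then $\chi\to0$.*

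*(ii) If $\lambda>\lambda_c$, all limit points of $\chi$ lie in an interval $[\chi_-(\lambda),\chi_+(\lambda)]\subset(0,1)$ that depends only on $\lambda$ and $I$. As $\lambda\downarrow\lambda_c$, $\chi_+(\lambda)\to0$.*

### 3.1 The reduction to phases

Let $\mathbb T=\mathbb R/P\mathbb Z$ with its uniform probability measure, and let $\omega=2\pi/P$. Put $Z=1/b$, $\Phi^i=\varphi_0(U^i)\bmod P$ and $\mu_t=\langle\delta_{\Phi_t}\rangle$. The phase is continuous across spikes. Since $\varphi_0'=Z$ and $\varphi_0''=Z^2$,
$$
d\Phi^i=\Big(1+Z(U^i)\theta^i+\frac{\sigma^2}2Z(U^i)^2\Big)dt+\sigma Z(U^i)\,dW^i. \tag{3.1}
$$

Let $V(x)=I(1-\exp(-x))$ for $0\le x<P$, viewed as a function on $\mathbb T$. Then $U^i=V(\Phi^i)$ whenever $U^i\ge0$. Direct integration gives
$$
D:=\int_{\mathbb T}Z(V)^2=\frac{2I-1}{2PI^2(I-1)^2},\qquad w_k:=|\hat V_k|^2=\frac1{P^2+4\pi^2k^2}\quad(k\ne0).
$$
Thus $\lambda_c=D\omega^2/(4w_1)$. Let $w_*=\sum_{k\neq0}w_k$, which is the variance of $V$.

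If $\mathsf A\langle\theta^2\rangle\to0$, then Lemma 2.2 gives
$$
\mathsf A\langle1_{U<0}\rangle\to0,\qquad \mathsf A\langle(U-V(\Phi))^2\rangle\to0,\qquad\mathsf A\langle(U-M)^2\rangle\to w_*. \tag{3.2}
$$
The zero control and (2.3) show that $v=O(\sigma^4)$ in this section. So (3.2) holds for efficient sequences.

For $\mu\in\mathcal P(\mathbb T)$, let $\mathsf F(\mu)$ be its Fisher information. It equals $4\int(\psi')^2$ if $\mu$ has a density $\psi^2$ with $0\le\psi\in H^1$, and is infinite otherwise. It is convex, lower semicontinuous and rotation invariant. Therefore $\mathsf F(\mathsf k*\mu)\to\mathsf F(\mu)$ as the heat kernel $\mathsf k$ tends to $\delta_0$. Set
$$
\mathcal M(\mu)=\sum_{k\ne0}w_k|\hat\mu_k|^2,\qquad\mathcal E_\lambda(\mu)=\frac D4\mathsf F(\mu)+\lambda\big(w_*-\mathcal M(\mu)\big).
$$
Since $\mathcal M$ is continuous, the minimizers of $\mathcal E_\lambda$ form a nonempty compact set.

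**Proposition 3.2.** *Under the hypotheses of Theorem 3.1, $v/\sigma^4\to\min\mathcal E_\lambda$. For an efficient sequence, every limit point $\Pi$ of the measures $\mathsf A[\delta_{\mu_t}]$ on $\mathcal P(\mathbb T)$ is carried by the minimizers of $\mathcal E_\lambda$. Along the corresponding subsequence, $\chi\to w_*^{-1}\int\mathcal M\,d\Pi$.*

*Proof. Lower bound.* By Lemma 2.2, $\Pi$ is rotation invariant. In particular, $\Pi$-almost no $\mu$ charges the discontinuity of $V$, so we may pass to the limit in the bounded functionals below. By (3.2) and Parseval's identity,
$$
\mathsf A[S]\to\int\big(\mu(V^2)-\mu(V)^2\big)d\Pi=w_*-\int\mathcal M\,d\Pi. \tag{3.3}
$$
This gives the limit of $\chi$.

Fix a heat kernel $\mathsf k$, and put $f=f_\mu=\mathsf k*\log(\mathsf k*\mu)$. Integration by parts and Jensen's inequality give
$$
\mu(f')=0,\qquad\mu(f'')=-\mathsf F(\mathsf k*\mu),\qquad\mu\big((f')^2\big)\le\mathsf F(\mathsf k*\mu). \tag{3.4}
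$$
The entropy $\int(\mathsf k*\mu_t)\log(\mathsf k*\mu_t)$ is a bounded smooth function of the phases. Its first two derivatives in $\Phi^i$ are $f'(\Phi^i)/n$ and $f''(\Phi^i)/n+O(n^{-2})$, where $f=f_{\mu_t}$. Apply Itô's formula and divide by $\sigma^2T$. The unit drift in (3.1) drops out by (3.4), and we obtain
$$
\mathsf A\Big\langle\sigma^{-2}\theta Zf'+\tfrac12Z^2(f'+f'')\Big\rangle=O\Big(\frac1n+\frac1{\sigma^2T}\Big).
$$
Since $(\sigma^{-2}\theta)^2\ge\sigma^{-2}\theta Zf'-\frac14Z^2(f')^2$, it follows that
$$
\sigma^{-4}\mathsf A\langle\theta^2\rangle\ge-\mathsf A\Big\langle Z^2\big(\tfrac12f'+\tfrac12f''+\tfrac14(f')^2\big)\Big\rangle-o(1).
$$

By (3.2), we may replace $Z(U)$ by $Z(V(\Phi))$ and pass to the limit. The map $\mu\mapsto f_\mu$ commutes with rotations, so the invariance of $\Pi$ replaces $Z(V)^2$ by its mean $D$. By (3.4), the limit of the right side is at least $\frac D4\int\mathsf F(\mathsf k*\mu)\,d\Pi$. Let $\mathsf k\to\delta_0$. Fatou's lemma and (3.3) give, along the subsequence,
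$$
\liminf\sigma^{-4}\mathcal J\ge\int\mathcal E_\lambda\,d\Pi. \tag{3.5}
$$

*Upper bound.* Let $\psi^2$ be a smooth positive probability density and put $a=\psi'/\psi$. Define $\tau_t=(1+\sigma^2D/2)t\bmod P$ and $Y^i=\Phi^i-\tau$. We use the bounded feedback $\theta^i=\sigma^2Z(U^i)a(Y^i)$, which is realized by Girsanov's theorem. Then (3.2) holds, and
$$
dY^i=\sigma^2\Big(Z^2a(Y^i)+\tfrac12(Z^2-D)\Big)dt+\sigma Z\,dW^i .
$$

Let $\Gamma$ be a limit point of the law of $(Y^i_t,Y^j_t,\tau_t)$, averaged over $t\in[0,T]$ and $i\ne j$. Itô's formula, divided by $T$, gives $\int\partial_\tau g\,d\Gamma=0$ for all smooth $g$. So $\Gamma$ is the product of a law $\Gamma_0$ on $\mathbb T^2$ with the uniform law.

For $g=g(y_1,y_2)$, divide instead by $\sigma^2T$ and integrate out $\tau$. This gives
$$
\int\Big(\tfrac12\Delta g+a(y_1)\partial_1g+a(y_2)\partial_2g\Big)d\Gamma_0=0 .
$$
The range of this elliptic operator contains all smooth functions with mean zero under $\psi^2\otimes\psi^2$. Hence $\Gamma_0=\psi^2\otimes\psi^2$. Consequently
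$$
\sigma^{-4}\mathsf A\langle\theta^2\rangle\to D\int a^2\psi^2=\frac D4\mathsf F(\psi^2),
$$
$$
\mathsf A[S]\to\frac12\int\big(V(y_1+\tau)-V(y_2+\tau)\big)^2d\Gamma=w_*-\mathcal M(\psi^2).
$$
Taking for $\psi^2$ a smoothed minimizer gives $\limsup v/\sigma^4\le\min\mathcal E_\lambda$. Together with (3.5), this proves the proposition. ∎

### 3.2 The critical incentive

The following inequality is a dual form of the classical bound on the first periodic eigenvalue of Hill's equation (Blumenson, 1963). Appendix A contains a proof.

**Lemma 3.1.** *If $\mu$ is not uniform and $\mathsf F(\mu)<\infty$, then $\mathsf F(\mu)>\omega^2\sum_{k\ne0}|\hat\mu_k|^2$.*

*Proof of Theorem 3.1.* The claims on $r$ and on rotation follow from Lemma 2.2.

Since $w_k\le w_1$, Lemma 3.1 gives $\frac D4\mathsf F(\mu)>\lambda_c\mathcal M(\mu)$ for every nonuniform $\mu$. For $\lambda\le\lambda_c$, the uniform law is therefore the only minimizer of $\mathcal E_\lambda$. Proposition 3.2 now gives (i).

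At the density $1+2\epsilon\cos\omega x$, the value of $\mathcal E_\lambda$ is
$$
\lambda w_*+2w_1(\lambda_c-\lambda)\epsilon^2+o(\epsilon^2).
$$
So for $\lambda>\lambda_c$ no minimizer is uniform. No minimizer is a Dirac mass either, since it has finite Fisher information. Hence $0<\mathcal M<w_*$ on the compact set of minimizers. Let $\chi_\pm(\lambda)$ be the extreme values of $\mathcal M/w_*$ on that set.

As $\lambda\downarrow\lambda_c$, lower semicontinuity forces the minimizers to converge to the unique minimizer of $\mathcal E_{\lambda_c}$. Thus $\chi_+(\lambda)\to0$. ∎

## 4. Slowing and Arrest of the Rhythm

For $\kappa\in[0,\infty]$, put $e(\kappa)=K^{-1}(\kappa\wedge\kappa_c)$.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $\beta/\sigma^4\to\infty$, and let $\sigma^2\log^+\beta\to\kappa\in[0,\infty]$. Consider any efficient sequence.*

*(i) If $\kappa<\kappa_c$, then $\chi\to1$, $r\to1/L(e(\kappa))$, and the population rotates with period $L(e(\kappa))$.*

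*(ii) If $\kappa>\kappa_c$, then $r\to0$ and $\mathsf A\langle|1-U|\rangle\to0$.*

*(iii) If $\beta\to\infty$, then $v-(1-\frac1n)\sigma^2q\to e(\kappa)$.*

As $\kappa\uparrow\kappa_c$, the limiting rate decreases to $1/\operatorname{arcosh}\frac I{I-1}>0$, so this transition is discontinuous. For $I=2$, the rate falls from about $1.44$ to about $0.76$, and then jumps to zero at $\kappa_c\approx0.853$. We make no claim about $r$ at $\kappa=\kappa_c$.

In Sections 4.1 and 4.2 we assume that $q\to\infty$, so that $2\sigma^2\log q\to\kappa$. Estimates are understood to hold far enough along the sequence.

### 4.1 The price of a spike

In this subsection we consider any profiles with
$$
\mathcal J\le(1-\tfrac1n)\sigma^2q+C. \tag{4.1}
$$
They satisfy $q\,\mathsf A[S]\to0$. We first remove the leading term of the cost by completing a square, using a periodic function that is unaffected by resets. Put $s(z)=\sin(2\pi z)/(2\pi)$ and
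$$
y^i=\frac1n\sum_js(U^i-U^j),\qquad\alpha^i=\theta^i+qy^i,\qquad Q^i=\frac1n\sum_j\big(|U^i-U^j|\wedge1\big)^4 .
$$
Since $s$ is odd and $|s(z)|\le|z|$, symmetrizing in $i$ and $j$ gives
$$
|\langle g(U)y\rangle|\le\operatorname{Lip}(g)\,S\qquad\text{for every Lipschitz }g. \tag{4.2}
$$

**Lemma 4.1.** *Under (4.1),* $\ \mathcal J\ge(1-\frac1n)\sigma^2q+\mathsf A\langle\alpha^2+cq^2Q\rangle-o(1)$.

*Proof.* Write $z_{ij}=U^i-U^j$. We have
$$
\mathcal J=\mathsf A\langle\alpha^2\rangle-2q\,\mathsf A\langle y\theta\rangle+q^2\mathsf A\big[S-\langle y^2\rangle\big].
$$
The process $(2\pi n)^{-2}\sum_{i,j}(1-\cos2\pi z_{ij})$ is bounded and continuous. Its drift is
$$
2\langle y(b(U)+\theta)\rangle+\sigma^2n^{-2}\sum_{i\ne j}\cos2\pi z_{ij}.
$$
Using $q/T\to0$ and (4.2) with $g=b$, we obtain
$$
-2q\,\mathsf A\langle y\theta\rangle=(1-\tfrac1n)\sigma^2q-\sigma^2q\,\mathsf A\Big[n^{-2}\sum_{i,j}(1-\cos2\pi z_{ij})\Big]+o(1).
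$$

Next, $\langle y\rangle=0$ and $\langle y^2\rangle=\frac1{2n^2}\sum s(z_{ij})(y^i-y^j)$. The Cauchy–Schwarz inequality therefore gives $\langle y^2\rangle\le\frac1{2n^2}\sum s(z_{ij})^2$. For some $c>0$ we have $z^2-s(z)^2\ge4c(|z|\wedge1)^4$ on $\mathbb R$. Hence $S-\langle y^2\rangle\ge2c\langle Q\rangle$. The lemma now follows from
$$
\sigma^2q(1-\cos2\pi z)\le2\pi^2\sigma^2q(|z|\wedge1)^2\le cq^2(|z|\wedge1)^4+C\sigma^4.\qquad∎
$$

By (4.2), the right side of (2.3) is at most $\mathsf A\langle U^-|\alpha|\rangle+o(1)$. Together with Lemma 4.1, this shows that both sides of (2.3) are bounded. So (2.4) applies, and
$$
\mathsf A\langle\alpha^2+b(U)^2+q^2Q\rangle\le C,\qquad r=\mathsf A\langle b(U)+\alpha\rangle+o(1)\le C. \tag{4.3}
$$

Fix $\eta\in(0,\frac1{10})$ and three time scales
$$
\delta=q^{-1-\eta},\qquad\delta_1=q^{-1-2\eta},\qquad\varepsilon=q^{-2+\eta}.
$$
The next lemma, proved in Appendix A, says that precise volleys of low energy are very unlikely.

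**Lemma 4.2.** *Fix an interval $\Delta=(t_0,t_0+\delta]\subset[0,T]$ and a nonempty set $\Lambda\subset\{1,\dots,n\}$. Put $\ell=(|\Lambda|-1)\log\frac{\delta_1}{2\varepsilon}$. Let $E_{\Delta,\Lambda}$ be the event on which both of the following hold:*

- *the first spikes after $t_0$ of the neurons in $\Lambda$ all lie in $[t_0+\delta_1/2,\,t_0+\delta]$, within $2\varepsilon$ of each other;*
- $\sum_{j\in\Lambda}\int_\Delta(b(U^j)+\theta^j)^2dt\le2\sigma^2(1-\eta)^2\ell$.

*Then $\mathbb P(E_{\Delta,\Lambda})\le\exp(-\eta^2\ell)$.*

**Lemma 4.3.** *Assume (4.1), and let $0<\kappa'<\kappa$. There are measurable sets $G\subset[0,T]\times\Omega$ with*
$$
\mathsf A[1_G]\to0,\qquad\mathsf A\big[1_G\langle\alpha^2\rangle\big]\ge\kappa'r-o(1).
$$

*Proof.* Choose $\eta$ with $(1-7\eta)\kappa>\kappa'$. Cut $[0,T]$ into windows by a deterministic grid of mesh $\delta$. The *rate* of a random family of windows is its expected size divided by $T$. The rate of a family of spikes is its expected size divided by $nT$. By averaging over the offset of the grid, we can choose the grid so that the spikes within $\delta_1$ of it have rate at most $2r\delta_1/\delta=o(1)$.

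*Step 1: most spikes are regular.* For a window $\Delta$, put
$$
a^j=\int_\Delta|b(U^j)+\alpha^j|\,dt+\sigma\operatorname{osc}_\Delta W^j .
$$
Since $dX^j=(b(U^j)+\alpha^j-qy^j)dt+\sigma dW^j$,
$$
\operatorname{osc}_\Delta X^j\le a^j+q\delta\sup_\Delta|y^j|. \tag{4.4}
$$
Here $|y^j|\le1$ and $q\delta\le\frac1{16}$. Call neuron $j$ *calm* in $\Delta$ if $a^j\le\frac1{16}$. A calm neuron has $\operatorname{osc}_\Delta X^j\le\frac18$ and spikes at most once in $\Delta$. Any other neuron spikes at most $2+a^j\le C(a^j)^2$ times.

The square of the integral in $a^j$ is at most $\delta\int_\Delta(b(U^j)+\alpha^j)^2dt$. Also $\mathbb E\exp(c(\operatorname{osc}_\Delta W^j)^2/\delta)\le C$. By Jensen's inequality, the same exponential bound holds for $\langle(\operatorname{osc}_\Delta W)^2\rangle$. Hence (4.3) and Markov's inequality show that:

- spikes of neurons that are not calm have rate $O(\delta)+O(\delta^{-1}\exp(-c/\delta))=o(1)$;
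- windows with $\langle a^2\rangle>1/q$ have rate $O(q\delta)+O(\delta^{-1}\exp(-c/(q\delta)))=o(1)$;
- spikes of calm neurons $i$ with $q^2\int_\Delta Q^idt>q^{\eta/2}$ have rate $O(q^{-\eta/2})$.

Call a spike of neuron $i$ *regular* if it lies in a window $\Delta$ of full length, at distance more than $\delta_1$ from its ends, and
$$
i\text{ is calm},\qquad\langle a^2\rangle\le1/q,\qquad q^2\int_\Delta Q^idt\le q^{\eta/2}.
$$
There are at most two incomplete windows, so regular spikes have rate $r-o(1)$. Call a window a *volley* if it contains a regular spike. A window contains at most $n$ regular spikes. Therefore volleys have rate at least $r-o(1)$.

*Step 2: volleys are precise.* Let neuron $i$ have a regular spike at time $t\in\Delta$, and let $0<u\le\delta_1$. Then $U^i\ge\frac78$ on $[t-u,t)$ and $U^i\le\frac18$ on $[t,t+u]$.

Suppose that a calm neuron $j$ does not spike in $[t-u,t+u]$. Its voltage then varies by at most $\frac18$ there. So $|U^i-U^j|\ge\frac14$ on $[t-u,t)$ if $U^j_t\le\frac12$, and on $[t,t+u]$ otherwise. The bound on $\int_\Delta Q^i$ shows that the fraction of such neurons $j$ is at most
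$$
256\,q^{\eta/2-2}/u. \tag{4.5}
$$

The fraction of neurons that are not calm is at most $256/q$. Let $\Lambda$ be the set of calm neurons that spike in $[t-\varepsilon,t+\varepsilon]$. Taking $u=\varepsilon$ in (4.5) gives $|\Lambda|\ge(1-\eta)n$. The first condition of Lemma 4.2 holds for this $\Lambda$. Taking $u=\delta_1$ shows that the fraction of neurons with no spike in $\Delta$ is at most $q^{-1/2}$.

*Step 3: the term $qy$ is negligible in a volley.* Let $d^j=\sup_\Delta\operatorname{dist}(X^j,\mathbb Z)\le\frac12$. Then $\sup_\Delta|y^j|\le d^j+\langle d\rangle$. If $j$ spikes in $\Delta$, then $X^j$ meets $\mathbb Z$ there, and (4.4) gives
$$
d^j\le a^j+\tfrac1{16}\big(d^j+\langle d\rangle\big).
$$
Average over $j$, using Step 2 for the neurons that do not spike. This gives $\langle d\rangle\le2q^{-1/2}+\frac18\langle d\rangle$. Hence $\sup_\Delta|y^j|\le C(a^j+q^{-1/2})$ for $j\in\Lambda$. These neurons also satisfy $|U^j|\le1$ on $\Delta$, so
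$$
\frac1n\sum_{j\in\Lambda}\int_\Delta\big(b(U^j)-qy^j\big)^2dt\le C\delta+Cq^2\delta\big(\langle a^2\rangle+q^{-1}\big)\le Cq^{-\eta}. \tag{4.6}
$$

*Step 4: most volleys are expensive.* If $|\Lambda|\ge(1-\eta)n$, then $\ell\ge(1-5\eta)n\log q$. For a given window, Lemma 4.2 bounds the probability that $E_{\Delta,\Lambda}$ occurs for some such $\Lambda$ by
$$
2^nq^{-\eta^2n/2}\le q^{-2}.
$$
Here we used that both $n$ and $q$ tend to infinity. These windows have rate at most $q^{-2}/\delta=o(1)$, and we discard them.

In each remaining volley,
$$
\frac1n\sum_{j\in\Lambda}\int_\Delta\big(b(U^j)+\theta^j\big)^2dt\ge(1-7\eta)\,2\sigma^2\log q .
$$
Since $b+\theta=\alpha+(b-qy)$, the triangle inequality and (4.6) give $\int_\Delta\langle\alpha^2\rangle dt\ge\kappa'$.

Let $G$ be the union of the remaining volleys, and let $r'\ge r-o(1)$ be their rate. Then $\kappa'r'\le\mathsf A[1_G\langle\alpha^2\rangle]\le C$. Consequently $\mathsf A[1_G]=\delta r'\to0$. ∎

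Because this price is paid during a vanishing fraction of time, it adds to the cost of steering the population between volleys.

**Proposition 4.2.** *Assume (4.1). Let $0\le e<b_*^2$, and let $\kappa'=0$ or $0<\kappa'<\kappa$. Then*
$$
\mathcal J-(1-\tfrac1n)\sigma^2q\ \ge\ e+\big(\kappa'-K(e)\big)r+\big(\mathsf A\langle|\alpha-p_e(U)|\rangle\big)^2-o(1). \tag{4.7}
$$

*Proof.* Take $G$ from Lemma 4.3, or $G=\emptyset$ if $\kappa'=0$. The function $p_e$ is bounded and Lipschitz; write $p=p_e(U)$. Outside $G$, use the identity $\alpha^2=(\alpha-p)^2+2p\alpha-p^2$. By (4.3) and the Cauchy–Schwarz inequality, $G$ contributes $o(1)$ to the averages of $|\alpha-p|$ and $2p\alpha-p^2$. Thus
$$
\mathsf A\langle\alpha^2\rangle\ge\kappa'r+\big(\mathsf A\langle|\alpha-p|\rangle\big)^2+\mathsf A\langle2p\alpha-p^2\rangle-o(1).
$$
By (2.4) and (4.2), $2\mathsf A\langle p(b+\alpha)\rangle=-K(e)r+o(1)$. Since $2pb+p^2=-e$, we get
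$$
\mathsf A\langle2p\alpha-p^2\rangle=e-K(e)r+o(1).
$$
Lemma 4.1 completes the proof. ∎

### 4.2 A profile that attains the bound

**Proposition 4.3.** $\ \limsup\big(v-(1-\frac1n)\sigma^2q\big)\le e(\kappa)$.

*Proof.* We first choose a duration $L$ and a path $m_0:[0,L]\to[0,1]$ from $0$ to $1$.

- If $\kappa<\kappa_c$, let $e=e(\kappa)$, $L=L(e)$ and $\dot m_0=b_e(m_0)$. Since $p_e^2=2p_eb_e+e$, we have $\int_0^L(\dot m_0-b(m_0))^2dt=eL-K(e)$.
- If $\kappa\ge\kappa_c$, let $L=q$ and $m_0(t)=t\wedge1$.

In both cases $L\ge c$, $\sigma^2\log q=O(L)$, and
$$
\frac1L\Big(\int_0^L\big(\dot m_0-b(m_0)\big)^2dt+2\sigma^2\log q\Big)\to e(\kappa). \tag{4.8}
$$
With a large constant $C_0$, put
$$
h=\sigma^{-1}\wedge\sqrt q\to\infty,\qquad\varepsilon_0=\frac1{hq^2},\qquad d_0=C_0\sigma\sqrt{\frac{\log q}q}+\frac4q\to0,\qquad m=(1-d_0)m_0 .
$$

We construct $X$ as a process with martingale part $\sigma W$ and a square integrable drift. This determines $N$ and $U$, and the control is the drift minus $b(U)$. The construction runs in cycles $j=0,1,\dots$, each with a travel stage and a firing stage. Every stage uses fresh independent randomness and has its own clock, started at $0$. Cycle $j$ starts from $X^i=j+\xi^i$, where $\xi^i=u_i$ for $j=0$.

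*The travel stage* has length $L$. Take an $n$-dimensional Brownian motion $B$, and put
$$
B^0=\sqrt n\,\langle B\rangle,\qquad Y^i_t=\sigma\int_0^t\exp(-q(t-s))\,d\big(B^i_s-\langle B_s\rangle\big).
$$
Then $Y$ is independent of $B^0$, $\langle Y\rangle=0$, and $\mathbb E(Y_t^i)^2\le(1-\frac1n)\sigma^2/(2q)$.

Condition $B^0$ to stay in $(-1,1/q)$ and to end in $(-1/q,1/q)$. On this interval, the Dirichlet heat kernel at time $L\ge c$ is at least $c\exp(-CL)$ times the product of the distances of its arguments to the boundary. So the event has probability at least $cq^{-3}\exp(-CL)$. By (F), $B^0$ acquires a drift $g^0$ with $\mathbb E\int(g^0)^2dt\le C(L+\log q)$. Set
$$
X^i_t-j=m(t)+\sigma n^{-1/2}B^0_t+Y^i_t+\xi^i\exp(-qt).
$$

*The firing stage* has length $h/q+\varepsilon_0$. Let $x^i(t)$ move affinely from the last value of $X^i-j$ to $1-\sigma/\sqrt q$ during $[0,h/q]$, and then stay constant. Set
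$$
X^i_t-j=x^i(t)+\sigma\tilde B^i_t .
$$
Here the $\tilde B^i$ are independent Brownian motions, each conditioned to leave $(-q^{-1/2},q^{-1/2})$ for the first time through the upper end, at a time $\tau^i\in[h/q,\,h/q+\varepsilon_0]$.

The exit time of $(-1,1)$ has density at least $c\exp(-Ct)$ for $t\ge1$. By scaling and symmetry, the conditioning event has probability at least $cq\varepsilon_0\exp(-Ch)$. So the drift $g^i$ of $\tilde B^i$ satisfies
$$
\sigma^2\,\mathbb E\int(g^i)^2dt\le2\sigma^2(\log q+Ch)=2\sigma^2\log q+o(1). \tag{4.9}
$$
At time $\tau^i$ we have $X^i=j+1$, and afterwards $\tilde B^i$ is a free Brownian motion. Thus $\mathbb E(\xi^i)^2\le\sigma^2\varepsilon_0\le\sigma^2/q^2$ in every cycle $j\ge1$.

*Unscheduled spikes.* In cycle $j$ we have $U^i=X^i-j-\zeta^i$, where $\zeta^i=N^i-j\ge0$. Using the variables of that cycle, define
$$
\Xi_j=\sup_t|Y^i_t|+|\xi^i|1_{j\ge1}+\sigma\sup_{t\ge\tau^i}|\tilde B^i_t-\tilde B^i_{\tau^i}| .
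$$
Gaussian maximal inequalities on time intervals of length $1/q$ give $\mathbb P(\Xi_j\ge x)\le C(1+qL)\exp(-cqx^2/\sigma^2)$. For large $C_0$, it follows that
$$
\mathbb P(\Xi_j\ge d_0/2+x)\le Cq^{-8}\exp(-x),\qquad x\ge0 .
$$

Note that $1/q+\sigma/\sqrt q\le d_0/2$. Throughout any cycle $j'$ we therefore have $X^i-j'\le2-d_0/2+\Xi_{j'}$. Hence a cycle $j'<j$ can reach the level $j+l$, with $l\ge1$, only if
$$
\Xi_{j'}\ge d_0/2+(j-j'-1)+(l-1).
$$
Cycle $j\ge1$ itself can reach $j+l$ before its last $\varepsilon_0$ units of time only if $\Xi_j\ge d_0/2+l-1$. Summing over $j'$ and $l$ gives $\mathbb E(\zeta^i_t)^2\le Cq^{-8}$ in each cycle $j\ge1$, except during its last $\varepsilon_0$ units of time. The same bounds give $\mathbb E(\zeta^i_t)^2\le C$ at all times.

*Cost of travel for $j\ge1$.* For the stage under consideration, write $\|\gamma\|^2=\mathbb E\int\langle\gamma^2\rangle dt$. The control is
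$$
\theta^i=\Theta-(q-1)Y^i-\big[(q-1)\xi^i\exp(-qt)+\zeta^i\big],\qquad\Theta=\dot m-b(m)+\sigma n^{-1/2}(g^0+B^0).
$$
Since $n\to\infty$ and $d_0\to0$,
$$
\|\Theta\|^2=\int_0^L(\dot m_0-b(m_0))^2dt+o(L).
$$
Moreover, $\Theta$ is orthogonal to $Y$ because $\langle Y\rangle=0$. We also have
$$
q^2\,\mathbb E\int S\,dt\le\big\|qY+[q\xi\exp(-qt)-q\zeta]\big\|^2,\qquad\|qY\|^2\le\tfrac12(1-\tfrac1n)\sigma^2qL .
$$
Both terms in square brackets have squared norm at most $C(\sigma^2/q+Lq^{-6})$. Their cross terms are therefore bounded by
$$
C\big((\sigma^2q+1)L\,(\sigma^2/q+Lq^{-6})\big)^{1/2}=o(L).
$$
So the integral of $\mathbb E[\langle\theta^2\rangle+q^2S]$ over the stage is at most
$$
(1-\tfrac1n)\sigma^2qL+\int_0^L\big(\dot m_0-b(m_0)\big)^2dt+o(L).
$$

*Cost of firing for $j\ge1$.* Now $\theta^i=\sigma g^i+\dot x^i-b(U^i)$. We have
$$
\|\dot x\|^2\le\frac{Cq}h\Big(d_0^2+\frac{\sigma^2}q\Big)\le\frac{C(1+\sigma^2\log q)}h=o(L),\qquad\|b(U)\|^2\le\frac{Ch}q\to0 .
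$$
With (4.9), this gives $\|\theta\|^2\le2\sigma^2\log q+o(L)$. Before time $h/q$ we have $\mathbb ES\le C(\sigma^2/q+q^{-8})$, and afterwards $\mathbb ES\le C$. Hence
$$
q^2\,\mathbb E\int S\,dt\le C(h\sigma^2+q^{-6}+1/h)\to0 .
$$

Finally, cycle $0$ costs $O(q^2L)=o(T)$, and at most $T/L$ further cycles start before time $T$. Adding the costs and using (4.8) proves the proposition. ∎

### 4.3 The limiting firing rate

*Proof of Theorem 4.1.* By passing to subsequences, we may assume that either $q\to\infty$ or $q$ is bounded.

Suppose first that $q\to\infty$. By Proposition 4.3, efficient sequences satisfy (4.1), and the left side of (4.7) is at most $e(\kappa)+o(1)$.

If $\kappa<\kappa_c$, take $e=e(\kappa)$ in (4.7). Let $\kappa'\uparrow\kappa$, or take $\kappa'=0$ if $\kappa=0$. Since $r$ is bounded, we obtain (iii) and
$$
\mathsf A\langle|\alpha-p_e(U)|\rangle\to0 .
$$
By (4.2) and $q\,\mathsf A[S]\to0$, Lemma 2.2(iii) applies. It gives the rate and the rotation. It also gives $\liminf\mathsf A\langle(U-M)^2\rangle>0$, because the limiting occupation measure is not a Dirac mass. Since $\mathsf A[S]\to0$, we conclude that $\chi\to1$.

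If $\kappa\ge\kappa_c$, letting $e\uparrow b_*^2$ and $\kappa'\uparrow\kappa_c$ in (4.7) gives (iii). If $\kappa>\kappa_c$, fix $\kappa'\in(\kappa_c,\kappa)$ instead. For every $e<b_*^2$,
$$
(\kappa'-\kappa_c)r+\big(\mathsf A\langle|\alpha-p_e(U)|\rangle\big)^2\le b_*^2-e+o(1).
$$
Hence $r\to0$. Moreover $b_e(x)\ge b(x)-b_*=1-x$, so (4.3) gives
$$
\mathsf A\langle1-U\rangle\le\mathsf A\langle b_e(U)\rangle\le r+\mathsf A\langle|\alpha-p_e(U)|\rangle+o(1)\le\sqrt{b_*^2-e}+o(1).
$$
Letting $e\uparrow b_*^2$ proves (ii).

Suppose now that $q$ is bounded, so that $\kappa=0$. Assumption 2.1 still holds when $q$ is replaced by $\sigma^{-1/4}$. By monotonicity and Proposition 4.3, $v(q)\le v(\sigma^{-1/4})\to0$. Thus $\mathsf A\langle\theta^2\rangle\to0$, and Lemma 2.2(iii) applies with $e=0$.

It remains to show that $\mathsf A[S]\to0$. The function $v(q)/q^2$ is nonincreasing, and $q^2/\sigma^4\to\infty$. Proposition 3.2 therefore gives, for every $\lambda>0$,
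$$
\limsup\mathsf A[S]\le\limsup v(q)/q^2\le\lambda^{-1}\min\mathcal E_\lambda .
$$
Testing with smooth densities close to a Dirac mass shows that the right side tends to $0$ as $\lambda\to\infty$. ∎

## 5. Mean Field Equilibrium

Consider a single neuron (2.1) started at $u\in[0,1)$. A control $\theta^*$, with mean voltage $m(t)=\mathbb EU^*_t$, is a *mean field equilibrium* if it minimizes $\mathsf A[\theta^2+\beta(U-m)^2]$ over all controls for this fixed $m$. That minimum is its *cost*.

We define $r$, $\chi$ and rotation as before, with expectations in place of population averages. In particular, $\bar U$ is replaced by $m$.

**Corollary 5.1.** *A mean field equilibrium of lowest cost exists. Let $\sigma\to0$ and $T/(\sigma^{-2}+\beta^2)\to\infty$. Then every sequence of lowest-cost equilibria satisfies the conclusions of Theorem 3.1 and of Theorem 4.1(i)–(ii), in the respective ranges of $\beta$.*

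*Proof.* Fix $(\sigma,\beta,T)$, and let $v_\infty(\beta)=\inf\mathsf A[\theta^2+\beta\operatorname{Var}U]$. Let $Q_0$ be the law of the uncontrolled voltage in $L^2[0,T]$. Put
$$
\mathcal V(Q)=\frac12\iint\|x-x'\|_{L^2}^2\,Q(dx)Q(dx').
$$
By (F) and the contraction property of entropy,
$$
Tv_\infty(\beta)=\inf_Q\big\{2\sigma^2H(Q|Q_0)+\beta\mathcal V(Q)\big\}.
$$
The functional $\mathcal V$ is nonnegative and lower semicontinuous, and entropy has compact sublevel sets. So the infimum is attained, and by (F) it is attained by a control.

Since $\mathbb E(U_t-m(t))^2\ge\operatorname{Var}U_t$ for every $m$, each minimizer is a mean field equilibrium. Every equilibrium costs at least $v_\infty$. Hence the lowest-cost equilibria are exactly the minimizers.

Write $v_n$ for the $n$-player value with all $u_i=u$. In (2.2), $\int_0^TS\,dt$ is the value of $\mathcal V$ at the empirical measure of the voltage paths. Apply Sanov's theorem and the upper bound in Varadhan's lemma, which holds for upper semicontinuous functionals bounded above (Dembo and Zeitouni, 1998, Lemma 4.3.6). For $0<\beta'<\beta$, they give
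$$
\liminf_{n\to\infty} v_n\ge v_\infty(\beta')\ge(\beta'/\beta)\,v_\infty(\beta).
$$

On the other hand, $n$ independent copies of a minimizer have $\mathcal J\le v_\infty(\beta)$. Thus $\mathcal J-v_n\to0$ as $n\to\infty$; for $\beta=0$ this is trivial. By the law of large numbers, the observables of these copies converge to those of the mean field equilibrium.

Choosing $n$ large enough for each term of the given sequence produces an efficient sequence with the same limiting observables. Theorems 3.1 and 4.1 apply to it. ∎

## Appendix A. Proofs of Auxiliary Results

*Proof of Lemma 2.2.* Let $w$ have a Lipschitz derivative. Itô's formula, applied between spikes, gives
$$
w(U^i_T)-w(u_i)+\big(w(1)-w(0)\big)N^i_T=\int_0^T\Big(w'(U^i)\big(b(U^i)+\theta^i\big)+\frac{\sigma^2}2w''(U^i)\Big)dt+\sigma\int_0^Tw'(U^i)\,dW^i .
$$

For (i), take $w(x)=(x^-)^2/2$ and use $b(x)\ge x^-$.

For (ii), take $w(x)=\int_0^xg$, average over $i$, and divide by $T$. By (2.3), $\mathbb E\langle|w(U_T)|\rangle=O(\sqrt T)$. The second-order term contributes $O(\sigma^2)$, and the martingale contributes $O(\sigma/\sqrt T)$ in $L^2$. This proves (2.4).

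For (iii), apply (2.4) with $g=f/b_e$, where $f$ is bounded and Lipschitz. We get
$$
\frac{\langle N_T\rangle}T\int_0^1\frac f{b_e}\,dx-\frac1T\int_0^T\langle f(U)\rangle\,dt\to0\quad\text{in }L^1(\mathbb P).
$$
The choice $f=1$ gives $\langle N_T\rangle/T\to1/L(e)$ in $L^1$. General $f$ then gives the limit of the occupation measure.

Next, let $\omega_k=2\pi k/L(e)$ and $w=\exp(\mathrm i\omega_k\varphi_e)$. Then $w(0)=w(1)$, $w'b_e=\mathrm i\omega_kw$, and $w'$ is bounded and Lipschitz. Therefore
$$
dz^k=\mathrm i\omega_kz^k\,dt+R\,dt+d\mathcal N,
$$
where $\mathsf A|R|\to0$ and the martingale $\mathcal N$ has quadratic variation at most $C\sigma^2$ per unit time. Variation of constants gives the rotation.

The last assertion follows from (2.3) and Young's inequality, since $p_0=0$. ∎

*Proof of Lemma 3.1.* Let $\rho=\psi^2$ be the density of $\mu$, which is continuous, and put $f=\frac{\omega^2}2(\rho-1)$. Let $\nu$ be the lowest eigenvalue of $-\partial^2-f$ on $\mathbb T$. Let $a$ be the logarithmic derivative of its positive eigenfunction.

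Then $\int a=0$ and $a'+a^2=-f-\nu$, so $\int a^2=-\nu$. Since $\int a'(a^2+\nu)=0$, Wirtinger's inequality gives
$$
\int f^2=\int(a')^2+\int(a^2+\nu)^2\ge\omega^2\int a^2=-\omega^2\nu .
$$
Equality would make $a^2$ constant, hence $a=0$ and $f=0$, which is excluded. By the Rayleigh principle,
$$
\int(\psi')^2\ge\nu+\int f\rho>-\frac1{\omega^2}\int f^2+\int f\rho=\frac{\omega^2}4\int(\rho-1)^2 .
$$
Parseval's identity completes the proof. ∎

*Proof of Lemma 4.2.* Put $R=2(1-\eta)^2\ell$. On $\Delta$, let $g=\sigma^{-1}(b(U^j)+\theta^j)_{j\in\Lambda}$, switched off once $\int|g|^2dt$ reaches $R$. Let
$$
B_t=(W^j_t-W^j_{t_0})_{j\in\Lambda}+\int_{t_0}^tg\,ds .
$$
By Girsanov's theorem, there is an equivalent measure $\tilde{\mathbb P}$ under which $B$ is a Brownian motion independent of $\mathcal F_{t_0}$, and
$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(\int_\Delta g\cdot dB-\frac12\int_\Delta|g|^2dt\Big).
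$$

On $E_{\Delta,\Lambda}$ the switching has no effect. The first spike of each $j\in\Lambda$ is then the first passage of $B^j$ at the positive, $\mathcal F_{t_0}$-measurable level $(1-U^j_{t_0})/\sigma$. Under $\tilde{\mathbb P}$, these passage times are conditionally independent given $\mathcal F_{t_0}$.

Whatever the level, a Brownian first-passage density at elapsed time $t$ is at most
$$
\frac1t\sup_{x>0}\frac{x\exp(-x^2/2)}{\sqrt{2\pi}}\le\frac1{4t}.
$$
Condition on one of the passage times. Each of the others must fall in a given interval of length $4\varepsilon$, at elapsed time at least $\delta_1/2$. Hence
$$
\tilde{\mathbb P}(E_{\Delta,\Lambda})\le(2\varepsilon/\delta_1)^{|\Lambda|-1}=\exp(-\ell).
$$

Let $p=1/(1-\eta)$. The $L^p(\tilde{\mathbb P})$ norm of $d\mathbb P/d\tilde{\mathbb P}$ is at most $\exp((p-1)R/2)=\exp(\eta(1-\eta)\ell)$. Hölder's inequality gives
$$
\mathbb P(E_{\Delta,\Lambda})\le\exp\big(-\eta\ell+\eta(1-\eta)\ell\big)=\exp(-\eta^2\ell).\qquad∎
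$$
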